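\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\EH}{\mathrm{E}_H}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Minimum Expected Distortion in Gaussian Layered Broadcast Coding by Pointwise Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

%%% ============================================================
\begin{abstract}
A Gaussian source is described in successively refining layers, which are superimposed and sent over a slowly fading channel whose state only the receiver knows.
Ng, G\"und\"uz, Goldsmith and Erkip characterized by linear differential equations the power distribution that minimizes the expected distortion of this scheme, when the fading density is smooth and the active layers form a single bounded region.
We give a short proof of their result.
The unknown is taken to be the channel gain needed to decode each nat of the description.
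The Lagrangian can then be minimized one nat at a time, and the minimizers automatically respect the decoding order.
This step gives a globally optimal layering for every fading distribution not concentrated at zero, with no recursion over layers and no calculus of variations.
In the smooth single-region case, which is shown to include Rayleigh fading of every diversity order, the known formulas follow by setting one scalar derivative to zero.
\end{abstract}

%%% ============================================================
\section{Introduction}

We study the delivery of a Gaussian source within one block of a slowly fading channel, when the transmitter knows only the distribution of the channel gain.
In layered broadcast coding the transmitter superimposes codewords that carry successive refinements of the source, so that a stronger channel yields a finer reconstruction.
The question is how to divide the power among the layers to make the expected distortion smallest.
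Optimality in this paper always means optimality within this scheme.

Coding for an unknown channel by broadcasting originates in \cite{cover}, and the layering that maximizes the expected rate under fading is found in \cite{shamai}.
For the expected distortion, the optimal continuum of layers is derived by Ng, G\"und\"uz, Goldsmith and Erkip in \cite{ng07,ng09}.
There a two-layer problem is solved by the Karush-Kuhn-Tucker conditions, the solution is propagated by a recursion, and the recursion is turned into differential equations as the layer spacing vanishes.
The most direct earlier derivation known to us is that of Tian, Steiner, Shamai and Diggavi \cite{tian}; see also \cite{tajer,hoseini}.
Its unknown is the exponential of the realized rate as a function of the channel gain, in which the power is linear.
An Euler-Lagrange equation gives the solution on an active interval, and variation at the endpoints locates the interval.
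The unknown must also be monotone, and this constraint is handled by a multiplier function with slackness and corner conditions.

In this paper the two axes are exchanged, and the gain is treated as a function of the rate.
The monotonicity constraint can then be dropped, because the pointwise minimizer of the Lagrangian satisfies it for every fading distribution.
What remains is to minimize a function of one variable, namely the outage probability plus a multiple of the inverse gain.
No multiplier function, corner condition or convexity argument is needed, and global optimality is immediate.

Several ingredients are borrowed.
The power identity (\ref{eq:power}) below is the one in \cite{tian} with the order of integration reversed.
Decoding thresholds are optimized through a Lagrangian dual in \cite{shaqfeh}, for finitely many layers of prescribed rates under Rayleigh fading, and a related change of variables is used in \cite{mahmood}.
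Dividing the power into slices and optimizing each slice is the marginal utility method of \cite{tse}, which is applied to the expected rate in \cite{yoo}.
For distortion the slices of power interact, so we optimize slices of rate instead.
Termwise minimization of a Lagrangian is the method of \cite{everett}, and the exchange argument that orders the minimizers is standard \cite{topkis}.
All of these steps are proved where they are used.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:layers} expresses power and distortion through the decoding thresholds.
Section~\ref{sec:opt} carries out the minimization and obtains the result of \cite{ng07} as Theorem~\ref{thm:main}.
Section~\ref{sec:ray} checks its hypotheses for Rayleigh fading with diversity, and Section~\ref{sec:concl} concludes.

%%% ============================================================
\section{System Model}
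\label{sec:model}

The model is that of \cite{ng07}.
The source symbols are independent $\mathcal{CN}(0,1)$ variables, and distortion is mean squared error.
The channel is $y=Hx+n$, with $\mathcal{CN}(0,1)$ noise and transmit power at most $P>0$.
There are $b>0$ channel uses per source symbol.
The coefficient $H$ stays constant over a block and is known only at the receiver.
Blocks are long, and each is decoded on its own.

We describe the fading by the outage probability
\begin{align}
F(\gamma)\triangleq\Pr\{|H|^2<\gamma\},\qquad 0<\gamma\le\infty,
\end{align}
which is nondecreasing and left-continuous, with $F(\infty)=1$.
Its density, where there is one, is written $f$.
We assume throughout that $H$ is not almost surely zero.
Rates are in nats, and $1/\infty=0$.
Since the Gaussian source is successively refinable \cite{equitz}, decoding layers of total rate $R$ per channel use results in distortion $e^{-bR}$.
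The objective is the average $\EH[D]$ of this distortion over $H$.

%%% ============================================================
\section{Layered Broadcast Coding and\\Decoding Thresholds}
\label{sec:layers}

Each layer is addressed to a channel gain.
It is decoded after the lower layers have been cancelled, with the higher layers acting as noise.
To treat discrete and continuous layers together, we define an \emph{allocation} of total power $Q\in(0,P]$ as a nonincreasing function $a:(0,Q)\to(0,\infty)$.
The slice of power $du$ that has power $u$ above it is addressed to the gain $a(u)$, and carries the rate $du/(u+1/a(u))$.
The rate carried below this slice is therefore
\begin{align}
\label{eq:ell}
\ell(u)\triangleq\int_u^Q\frac{dv}{v+1/a(v)}.
\end{align}
The cumulative power $T(\gamma)$ in the layers above $\gamma$ is the length of $\{u:a(u)>\gamma\}$, and the realized rate at gain $\gamma$ is $R(\gamma)\triangleq\ell(T(\gamma))$.

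These are the usual rates.
A discrete layer, with $a=\gamma_i$ on $(T_{i+1},T_i)$, contributes $\log\frac{1+\gamma_iT_i}{1+\gamma_iT_{i+1}}$ to (\ref{eq:ell}).
For a power distribution $\rho=-T'$, the substitution $v=T(s)$ gives $R(\gamma)=\int_0^\gamma\frac{s\rho(s)}{1+sT(s)}\,ds$.

We now index the slices by rate.
Let $r_o\triangleq\ell(0)\le\infty$ be the total rate, and let $\tau$ be the inverse function of $\ell$.
The \emph{threshold} of the $r$th nat is
\begin{align}
g(r)\triangleq
\begin{cases}
a(\tau(r)) & 0<r<r_o\\
\infty & r\ge r_o.
\end{cases}
\end{align}
It is nondecreasing, with $g(r)\le\gamma$ for $r<R(\gamma)$ and $g(r)>\gamma$ for $r>R(\gamma)$.
Hence $e^{-bR(\gamma)}=\int_0^\infty be^{-br}\mathbf{1}\{\gamma<g(r)\}\,dr$, and averaging over the fading gives
\begin{align}
\label{eq:dist}
\EH[D]=\int_0^\infty be^{-br}F(g(r))\,dr.
\end{align}

The integrand in (\ref{eq:ell}) is locally bounded away from $0$ and $\infty$.
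Thus $\tau$ is locally Lipschitz on $(0,r_o)$, and almost everywhere on this interval
\begin{align}
\label{eq:ode}
\tau'=-(\tau+1/g),\quad\text{that is,}\quad (e^r\tau)'=-e^r/g.
\end{align}
Since $\tau(0)=Q$ and $\tau\ge0$, integration yields
\begin{align}
\label{eq:power}
\int_0^\infty\frac{e^r}{g(r)}\,dr\le Q.
\end{align}

Conversely, let $g:(0,\infty)\to(0,\infty]$ be any nondecreasing function for which the integral in (\ref{eq:power}) has a value $Q\in(0,P]$.
Put $r_o=\sup\{r:g(r)<\infty\}$ and
\begin{align}
\label{eq:tau}
\tau(r)=e^{-r}\int_r^\infty\frac{e^s}{g(s)}\,ds.
\end{align}
This function solves (\ref{eq:ode}) and decreases strictly from $Q$ to $0$ on $(0,r_o)$.
So $a=g\circ\tau^{-1}$ is an allocation of power $Q$, and substituting $v=\tau(s)$ in (\ref{eq:ell}) gives $\ell(\tau(r))=r$.
The thresholds of $a$ are therefore $g$, except possibly at the point $r_o$, and (\ref{eq:power}) holds with equality.

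%%% ============================================================
\section{Optimal Power Distribution}
\label{sec:opt}

For $t>0$ and $0<\gamma\le\infty$, define
\begin{align}
\label{eq:phi}
\phi_t(\gamma)\triangleq F(\gamma)+\frac{t^{1+b}}{\gamma}.
\end{align}
By (\ref{eq:dist}) and (\ref{eq:power}), every allocation satisfies, for every $\mu>0$,
\begin{align}
\label{eq:key}
\EH[D]+b\mu^{1+b}P\ \ge\ \int_0^\infty be^{-br}\phi_{\mu e^r}(g(r))\,dr.
\end{align}
We minimize the integrand separately for each $r$.
The function $\phi_t$ is lower semicontinuous on $(0,\infty]$ and tends to infinity at $0$, so it has a smallest minimizer $G(t)\in(0,\infty]$.
The right side of (\ref{eq:key}) is then least for
\begin{align}
\label{eq:gstar}
g^*(r)\triangleq G(\mu e^r).
\end{align}
It remains to check that $g^*$ is nondecreasing, and that it spends exactly the power $P$ for some $\mu$.

Let $t_1<t_2$, and let $\gamma_1,\gamma_2$ be any minimizers of $\phi_{t_1},\phi_{t_2}$.
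Adding $\phi_{t_1}(\gamma_1)\le\phi_{t_1}(\gamma_2)$ to $\phi_{t_2}(\gamma_2)\le\phi_{t_2}(\gamma_1)$ cancels $F$ and leaves
\begin{align}
\label{eq:exchange}
\bigl(t_2^{1+b}-t_1^{1+b}\bigr)\bigl(1/\gamma_1-1/\gamma_2\bigr)\ge0.
\end{align}
Hence $\gamma_1\le\gamma_2$, and $G$ is nondecreasing.

With $t=\mu e^r$, the power spent by $g^*$ is
\begin{align}
\label{eq:p}
p(\mu)\triangleq\frac1\mu\int_\mu^\infty\frac{dt}{G(t)}.
\end{align}
From $\phi_t(G(t))\le\phi_t(\infty)=1$ we get $1/G(t)\le t^{-1-b}$, so $p$ is finite and continuous and tends to $0$ as $\mu\to\infty$.
Since $F(\gamma)<1$ for some $\gamma>0$, $G(t)$ is finite for small $t$, so $p\to\infty$ as $\mu\to0$.
Also, $p$ is strictly decreasing where it is positive.
Thus there is exactly one $\mu$ with $p(\mu)=P$, and we fix this value.

By Section~\ref{sec:layers}, $g^*$ comes from an allocation $a^*$ for which (\ref{eq:key}) is an equality.
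As $g^*$ minimizes the right side, $a^*$ is optimal.
Any optimal allocation must likewise have $Q=P$ and minimize the integrand for almost every $r$.
By (\ref{eq:exchange}) the minimizer is unique except at the countably many jumps of $G$.
So $g=g^*$ almost everywhere, and (\ref{eq:ode}) then determines $\tau$ and $a$.
Finally, (\ref{eq:tau}) reads $\tau^*(r)=p(\mu e^r)$.
Writing $t_o\triangleq\sup\{t:G(t)<\infty\}$, we have proved the following.

\begin{theorem}
\label{thm:general}
For every fading distribution not concentrated at zero and all $b,P>0$, there is an optimal allocation, unique up to a null set.
It is given by
\begin{align}
\label{eq:astar}
a^*(p(t))=G(t),\quad \mu<t<t_o,\quad\text{where } p(\mu)=P.
\end{align}
\end{theorem}

Neither $G$ nor $p$ depends on $P$.
Additional power therefore leaves the existing slices where they are, and is placed beneath them.

We next make (\ref{eq:astar}) explicit.
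Call the gains $G(t)$, $\mu<t<t_o$, \emph{active}, and let $\gamma_P>0$ and $\gamma_o$ be their infimum and supremum.
The derivation in \cite{ng07} assumes a differentiable density and one region of active layers.
We make these assumptions precise as follows.
\begin{itemize}
\item[(A)] $\gamma_o<\infty$, and $F$ has a continuously differentiable density $f$ in a neighborhood of $[\gamma_P,\gamma_o]$.
\item[(B)] The active gains leave no open gap in $[\gamma_P,\gamma_o]$, except possibly gaps on which $\gamma^2f(\gamma)$ is constant.
\end{itemize}
Put
\begin{align}
q(\gamma)\triangleq\bigl[\gamma^2f(\gamma)\bigr]^{\frac1{1+b}}.
\end{align}
The derivative $\phi_t'(\gamma)=f(\gamma)-t^{1+b}/\gamma^2$ vanishes at the active gain $G(t)$, which says that
\begin{align}
\label{eq:stat}
q(G(t))=t,\qquad \mu<t<t_o.
\end{align}
In particular $q(\gamma_P)=\mu$ and $q(\gamma_o)=t_o<\infty$.
Moreover $g^*$ is strictly increasing on $(0,r_o)$, so the realized rate $R$ is continuous and $R(g^*(r))=r$ on that interval.
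Consequently
\begin{align}
\label{eq:rate}
\mu e^{R(\gamma)}=q(\gamma),\qquad \gamma_P\le\gamma\le\gamma_o.
\end{align}
Indeed, at active gains this is (\ref{eq:stat}), it extends to their closure by continuity, and across a gap both sides are constant by (B).
The upper boundary, the power and the distortion can now be read off in turn.

For $t<t_o$ we have $\phi_t(G(t))\le1$, and for $t>t_o$ we have $\phi_t(\gamma_o)\ge\phi_t(G(t))=1$.
Letting $t\to t_o$ from both sides gives $\phi_{t_o}(\gamma_o)=1$.
Since $t_o=q(\gamma_o)$, this is
\begin{align}
\label{eq:top}
\gamma_of(\gamma_o)+F(\gamma_o)=1.
\end{align}

On $[\gamma_P,\gamma_o]$ the cumulative power is $T^*(\gamma)=\tau^*(R(\gamma))=p(q(\gamma))$.
By (\ref{eq:rate}), $q$ is nondecreasing there, so (\ref{eq:stat}) gives $G(q(s))=s$ at every interior point with $q'(s)>0$.
Substituting $t=q(s)$ in (\ref{eq:p}) shows that $T^*(\gamma)$ equals
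\begin{align}
\label{eq:U}
U(\gamma)\triangleq\frac1{q(\gamma)}\int_\gamma^{\gamma_o}\frac{q'(s)}{s}\,ds.
\end{align}

By (\ref{eq:rate}) again, the realized distortion is $[q(\gamma_P)/q(\gamma)]^b$ on $[\gamma_P,\gamma_o]$.
It is $1$ below this interval and constant above it.
In view of (\ref{eq:top}), its mean is $F(\gamma_P)+D(\gamma_P)$, where
\begin{align}
\label{eq:D}
D(\gamma)\triangleq q(\gamma)^b\biggl[\int_\gamma^{\gamma_o}\frac{f(s)}{q(s)^b}\,ds+\frac{\gamma_of(\gamma_o)}{q(\gamma_o)^b}\biggr].
\end{align}
As $(1+b)q'/q=2/\gamma+f'/f$, the expressions (\ref{eq:U}) and (\ref{eq:D}) are those of \cite{ng07}.
Differentiating them completes the proof of the main result of that paper.

\begin{theorem}
\label{thm:main}
Under (A) and (B), the optimal cumulative power allocation and the minimum expected distortion are
\begin{align}
\label{eq:three}
T^*(\gamma)&=
\begin{cases}
0 & \gamma>\gamma_o\\
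U(\gamma) & \gamma_P\le\gamma\le\gamma_o\\
P & \gamma<\gamma_P,
\end{cases}\\
\label{eq:min}
\EH[D]^*&=F(\gamma_P)+D(\gamma_P),
\end{align}
and the optimal power distribution is $\rho^*=-{T^*}'$.
The boundaries satisfy (\ref{eq:top}) and $U(\gamma_P)=P$.
The functions $U$ and $D$, given by (\ref{eq:U}) and (\ref{eq:D}), solve
\begin{align}
\label{eq:dU}
U'&=-\frac{2/\gamma+f'/f}{1+b}\Bigl(U+\frac1\gamma\Bigr),\\
D'&=\frac{b\,(2/\gamma+f'/f)}{1+b}\,D-f,
\end{align}
with $U(\gamma_o)=0$ and $D(\gamma_o)=\gamma_of(\gamma_o)$.
\end{theorem}

The value (\ref{eq:min}) is also the limit of the optimal distortions with finitely many layers spaced $\Delta\gamma$ apart, which is how it is approached in \cite{ng07}.
It is a lower bound for each of them by Theorem~\ref{thm:general}.
In the other direction, rounding $g^*$ up to multiples of $\Delta\gamma$ leaves finitely many layers and does not increase the power, while (\ref{eq:dist}) tends to $\EH[D]^*$ as $\Delta\gamma\to0$ by dominated convergence.

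Condition (B) loses no case in which (\ref{eq:three}) is optimal.
In such a case $U\ge0$ is constant on any gap, and (\ref{eq:dU}) forces $\gamma^2f(\gamma)$ to be constant there.
We note also that monotonicity of $U$ does not by itself certify optimality.
Take a smooth density that vanishes below $1/2$ and equals $e^{-\gamma}$ above $3/4$.
The largest root of (\ref{eq:top}) is $1$, and the function $U$ built from it decreases on $[3/4,1]$.
For small $P$ the resulting allocation uses only gains in $[3/4,1]$, so its expected distortion is at least $1-e^{-3/4}bP$.
A single layer at gain $1/2$ achieves the smaller value $1-bP/2+O(P^2)$.
Minimizing (\ref{eq:phi}) selects the correct layers in all such cases.

%%% ============================================================
\section{Rayleigh Fading with Diversity}
\label{sec:ray}

The average of $L$ independent Rayleigh-faded power gains of mean $\bar\gamma$ has the Erlang density
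\begin{align}
f(\gamma)=\frac{(L/\bar\gamma)^L}{(L-1)!}\,\gamma^{L-1}e^{-L\gamma/\bar\gamma}.
\end{align}
Here $q$ increases strictly up to $c=(1+1/L)\bar\gamma$ and decreases strictly afterwards.
The derivative $\phi_t'$ has the sign of $q-t$.
A stationary point of $\phi_t$ beyond $c$ is therefore not a minimizer, because $\phi_t$ decreases to its right.
So wherever $G$ is finite, it is the continuous inverse of $q$ restricted to $(0,c]$.
The active gains thus fill a bounded interval, and (A) and (B) hold for all $L$, $b$ and $P$.

The two boundary equations determine $\gamma_o$ and $\gamma_P$.
We have
\begin{align}
\label{eq:psi}
(F+\gamma f)'=(\gamma^2f)'/\gamma,
\end{align}
so $F+\gamma f$ rises from $0$ on $(0,c]$ and then falls strictly to its limit $1$.
Hence (\ref{eq:top}) has exactly one root.
It depends on neither $b$ nor $P$, and equals $\bar\gamma$ when $L=1$.
By (\ref{eq:U}) and (\ref{eq:dU}), $U$ is strictly decreasing on $(0,\gamma_o]$.
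So $\gamma_P$ is the only solution of $U=P$ in this interval, on which $T^*=\min(P,U)$.

As $b\to0$, $q$ and $q'$ converge to $\gamma^2f$ and its derivative, uniformly on compact subsets of $(0,\infty)$.
Then (\ref{eq:U}), (\ref{eq:psi}) and (\ref{eq:top}) give
\begin{align}
\lim_{b\to0}U(\gamma)=\frac{1-F(\gamma)-\gamma f(\gamma)}{\gamma^2f(\gamma)},\qquad 0<\gamma\le\gamma_o.
\end{align}
Thus $T^*$ converges pointwise to the cumulative power allocation of \cite{shamai} for the expected rate, as observed in \cite{ng07}.

%%% ============================================================
\section{Conclusion}
\label{sec:concl}

When a layered broadcast code is described by the decoding threshold of each nat, its expected distortion and its power are both integrals over the nats.
Each optimal threshold minimizes $F(\gamma)+t^{1+b}/\gamma$, where $t$ grows exponentially with the position of the nat, and this growth alone keeps the layers in order.
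The argument gives the optimal layering for any fading distribution not concentrated at zero.
For a continuously differentiable density with a single bounded active region, and in particular for Rayleigh fading with diversity, the first-order condition of this scalar problem yields the power distribution and the minimum expected distortion of \cite{ng07}.

%%% ============================================================
\end{document}
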